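# Publishing the Percolation Centrality of Networks with Private States through Shortest Path Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Percolation centrality is computed from the contamination states of the vertices, which in an epidemic are medical data. We ask how accurately the centralities of all $n$ vertices can be published when the graph is public and the states must remain $(\epsilon,\delta)$-differentially private. Let $D$ be the vertex-diameter and $\kappa$ the effective size of the outbreak, which equals $k(1-k/n)$ when $k$ vertices are infected and the rest are healthy. For fixed $\epsilon,\delta>0$, we give a polynomial time algorithm with maximum error $\mathcal O(\sqrt{\log n}\,\log D/\kappa)$ on every graph with positive weights, directed or not. For $\delta=0$, we give one with error $\mathcal O(\log^{3/2}n\sqrt{\log D}/\kappa)$ with high probability. Independent noise, in comparison, loses a power of $D$. For $\sqrt n\le k\le n/4$, the first bound is optimal in the worst case when $D\ge\lg^2n$ and $\delta$ is sufficiently small, and the second is optimal when $D=n^{\Omega(1)}$.

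## 1 Introduction

The *percolation centrality* of Piraveenan, Prokopenko and Hossain [20] ranks the vertices of a network during a contagious process. Every vertex $u$ has a state $x_u\in[0,1]$, and a vertex is central if it lies on many shortest paths from more contaminated vertices to less contaminated ones. De Lima, da Silva and Vignatti [18] estimated this measure by sampling shortest paths, extending the work of Riondato and Kornaropoulos [22] on betweenness. Cruciani and Pellegrina [9] later obtained much stronger guarantees through importance sampling.

These works treat the states as ordinary input. However, a transport or contact network may be known while the health of each person is confidential, and exact centralities can reveal who is infected (see Section 5). We therefore ask: *how much accuracy must be given up to publish every centrality while hiding every individual state?* To our knowledge, this question has not been studied.

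We use differential privacy [11]. Privacy has been considered for egocentric betweenness with secret edges [23], for distances with secret weights [25], and for connectedness indices of labelled networks [24].

One centrality can be published with error $\mathcal O(1/(\epsilon\kappa))$ by adding Laplace noise to its numerator and denominator. The difficulty with publishing all of them is that one state influences up to $2(n-1)$ pairs, and all vertices on their shortest paths. Independent Gaussian noise multiplies the error by $\mathcal O(\sqrt{D\log n})$ for fixed $\delta$. Correlated noise [19] calibrated to arbitrary shortest paths also meets a polynomial obstacle, since their hereditary discrepancy can be $\tilde\Omega(n^{1/4})$, as shown by Bodwin et al. [5]. Polylogarithmic bounds are known for linear counting queries on a path [8, 12] or a tree [14, 25].

We obtain such bounds for percolation centrality, which is not linear in the states, on every graph. In the table, $m$ is the number of edges and $\beta$ is the probability of exceeding the error. Constant factors are omitted.

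| Privacy | Maximum error, times $\epsilon\kappa$ | Time | Theorem |
|---|---|---|---|
| $(\epsilon,\delta)$ | $\sqrt{\log n\log D\log(D/\delta)\log(1/\delta)}$, always | polynomial | 4.1(a) |
| $(\epsilon,\delta)$ | $\sqrt{\log n\log D\log(n/\beta)\log(1/\delta)}$ | $nm+n^2\log(n/\delta)$ | 4.1(b) |
| $(\epsilon,0)$ | $\sqrt{\log n\log D}\,\log(n/\beta)$ | polynomial | 4.3 |

The time in the second row is essentially that of Brandes' exact algorithm [7]. Theorem 5.1 gives lower bounds for outbreaks with $\sqrt n\le k\le n/4$, for $\epsilon\ge n^{-1/6}$, and for $\delta$ at most $\epsilon^2$ and a small constant. In this range, the optimal worst-case error on $n$-vertex graphs is
$$\Theta\!\left(\frac{\log^{3/2}n\,\sqrt{\min\{\log n,\log(1/\delta)\}}}{\epsilon k}\right).$$
The dependence on $D$ in the first row is also optimal if, in addition, $D\ge\lg^2n$ and $\delta\ge D^{-\mathcal O(1)}$.

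The main observation is that the paths influenced by $x_u$ are not arbitrary. A path between $u$ and $w$ belongs to a shortest path tree rooted at the *other* endpoint $w$. A change of state thus touches one root path in each of $2n$ trees, and these trees do not depend on $u$. We hide all such changes by averaging tree noise over the roots.

Pure privacy ($\delta=0$) needs a second argument. We use a distance-penalized envelope of likelihoods, an idea due to Fitzsimons [13] for linear queries and related to the extension theorem of Borgs et al. [6]. Zou [29] gave a different, efficient method for linear queries. To handle our nonlinear queries efficiently, we take the envelope over a semidefinite relaxation, in the spirit of Hopkins, Kamath and Majid [17]. The tree structure supplies the spectral bound that makes the relaxation accurate. Our lower bound adapts the technique developed for continual counting by Bairaktari, Dahl and Larsen [3] and by Harrison and Leeman [16].

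## 2 Preliminaries

We write $\lg$ for $\log_2$, and $\|\cdot\|$ for the Euclidean or spectral norm. We write $A\preceq B$ when $B-A$ is positive semidefinite. Running times count real arithmetic operations and draws of uniform or Gaussian variables. Throughout, $0<\epsilon\le1$, $0\le\delta\le1/2$ and $0<\beta\le1/2$.

### 2.1 Graphs and Percolation Centrality

Let $G=(V,E)$ be a directed or undirected graph with positive weights, $n\ge3$ vertices and $m\ge1$ edges. Its *vertex-diameter* $D$ is the largest number of vertices on a shortest path. Let $\sigma_{uw}$ count the shortest paths from $u$ to $w$, and let $\sigma_{uw}(v)$ count those having $v$ as an internal vertex. Their ratio is taken to be zero if $w$ is unreachable from $u$. Let $P_u(w)$ be the set of predecessors of $w$ on these paths.

**Definition 2.1 (Percolation Centrality).** Let $R(t)=\max\{t,0\}$. For states $x\in[0,1]^V$, put
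$$F_v(x)=\sum_{u\ne w}\frac{\sigma_{uw}(v)}{\sigma_{uw}}R(x_u-x_w),\qquad W_v(x)=\sum_{u,w\in V\setminus\{v\}}R(x_u-x_w).$$
The percolation centrality of $v$ is $p_x(v)=F_v(x)/W_v(x)\in[0,1]$, or zero if $W_v(x)=0$.

We follow the normalization of [9]. Dividing further by $n(n-1)$, as in [18], divides all our error bounds by the same factor.

The *effective size* of the outbreak is
$$\kappa=\kappa(x)=\frac1n\sum_{u,w}R(x_u-x_w).$$
We have $\kappa-1\le W_v/n\le\kappa$ for every $v$. For independent uniform states, as in the experiments of [18], $\kappa$ is concentrated around $n/6$. The *error* of an output $\tilde p$ is $\max_v|\tilde p(v)-p_x(v)|$.

### 2.2 Differential Privacy and Probabilistic Tools

Two state vectors are *neighbors* if they differ at one vertex.

**Definition 2.2.** An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-private* if $\Pr[\mathcal A(x)\in S]\le e^\epsilon\Pr[\mathcal A(x')\in S]+\delta$ for all neighbors $x,x'$ and all measurable $S$.

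Post-processing preserves privacy. For inputs that differ at $t$ vertices, iterating the definition gives the parameters $(t\epsilon,\delta e^{t\epsilon}/\epsilon)$.

A random vector $\rho$ is *subgaussian* if $\mathbb E e^{\langle c,\rho\rangle}\le e^{\|c\|^2/2}$ for every $c$. This implies $\Pr[\langle c,\rho\rangle>t\|c\|]\le e^{-t^2/2}$ for $t \ge 0$. Below, $g$ denotes a standard Gaussian vector.

**Theorem 2.3 (see [27], Theorems 5.1.1 and 4.1.1).**

(a) If $X_1,\dots,X_r$ are i.i.d. positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $L$, then $\frac1r\sum_iX_i\succeq\frac12I$ with probability at least $1-de^{-r/(8L)}$.

(b) If $A=\sum_ig_iA_i$ for fixed $n\times n$ matrices $A_i$, and both $\mathbb EAA^\top$ and $\mathbb EA^\top A$ are $\preceq s^2I$, then $\mathbb E\|A\|\le s\sqrt{2\ln(2n)}$.

**Theorem 2.4 (Talagrand; see [28], Theorems 8.5.5 and 8.6.1).** There is a constant $C$ such that, if $\rho$ is subgaussian and $\mathcal T$ is a bounded set containing $0$, then with probability at least $1-2e^{-s^2}$,
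$$\sup_{t\in\mathcal T}\langle t,\rho\rangle\le C\Big(\mathbb E\sup_{t\in\mathcal T}\langle t,g\rangle+s\sup_{t\in\mathcal T}\|t\|\Big).$$

**Theorem 2.5 (see [2, 4]).** Let $\phi$ be convex and $L$-Lipschitz on $[-\Lambda,\Lambda]^d$, and let $0<\lambda\le1$. Using evaluations of $\phi$, one can sample in time polynomial in $d,L,\Lambda,1/\lambda$ from a density that is pointwise within a factor $e^{\pm\lambda}$ of the probability density proportional to $e^{-\phi}$ on this cube.

The sampler is a Metropolis walk on a fine grid. Deterministic evaluations of $\phi$ with additive error $\lambda/10$ suffice, since they change its stationary probabilities by a factor $e^{\pm\lambda/5}$ and its conductance by a constant factor.

## 3 Shortest path trees and the influence of one state

We first collect the quantities to be published in one vector. Add a symbol $*$ to $V$. For $u\ne w$, define $a_{uw}\in\mathbb R^{V\cup\{*\}}$ by $a_{uw}(v)=\sigma_{uw}(v)/\sigma_{uw}$ and $a_{uw}(*)=1$. Put $a_{uu}=0$ and
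$$\Phi(x)=\frac1n\sum_{u,w}R(x_u-x_w)\,a_{uw}.$$
Thus $\Phi_v=F_v/n$ and $\Phi_*=\kappa$. Given an estimate $y$ of $\Phi(x)$, let $\mathrm{Ratio}(y)$ assign to $v$ the point of $[0,1]$ closest to $y_v/y_*$, or zero if $y_*\le0$.

**Lemma 3.1.** If $\|y-\Phi(x)\|_\infty\le\xi$ and $\xi\ge1$, then $\mathrm{Ratio}(y)$ has error at most $4\xi/\kappa$.

*Proof.* The claim is trivial if $\kappa<4\xi$. Otherwise $y_*\ge3\kappa/4$, and
$$|y_v-p_x(v)y_*|\le|y_v-\Phi_v|+p_x(v)\,|W_v/n-y_*|\le2\xi+1\le3\xi.$$
Dividing by $y_*$ completes the proof. ∎

Let $M_u$ be the matrix whose $2n$ columns are $a_{uw}$ and $a_{wu}$, for $w\in V$.

**Definition 3.2.** A positive definite matrix $\Sigma$ is *admissible* if $M_uM_u^\top\preceq n\Sigma$ for every $u\in V$. Equivalently, $\|\Sigma^{-1/2}M_u\|\le\sqrt n$ for every $u$.

**Lemma 3.3.** Let $x,x'$ be neighbors and $\Delta=\Phi(x)-\Phi(x')$. Then $\|\Delta\|_\infty\le1$ and $\|\Delta\|_1\le D$. If $\Sigma$ is admissible, then also $\|\Sigma^{-1/2}\Delta\|\le1$.

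*Proof.* If the states differ at $u$, then $\Delta=\frac1nM_uc$, where $c$ lists the changes of $R(x_u-x_w)$ and $R(x_w-x_u)$. For each $w\ne u$, the absolute values of these two changes add up to $|x_u-x'_u|\le1$. Hence $\|c\|_1\le n$ and $\|c\|\le\sqrt n$. Every column of $M_u$ has entries in $[0,1]$ and sum at most $D$, and the three bounds follow. ∎

Our goal is an admissible matrix with a small diagonal. We begin with one tree, using heavy paths [26], the binary tree mechanism [8, 12] and the weighted intervals of Gilbert and Moore [15].

Let $T$ be a rooted tree on a subset of $V$. For a vertex $u$ other than the root, let $\pi_u$ be the indicator vector of $*$ together with the internal vertices of the path between $u$ and the root. If $u\notin T$, only $*$ is included. Put $b=3\lg n+3$.

**Lemma 3.4.** Suppose that every root path of $T$ has at most $D$ vertices. There is a positive semidefinite matrix $\Sigma_T$ with diagonal entries at most $\lg D+3$ and $\|\Sigma_T\|\le7D$, such that $\pi_u\pi_u^\top\preceq b\,\Sigma_T$ for every non-root $u\in V$. A sample of $N(0,\Sigma_T)$ can be drawn in $\mathcal O(n)$ time.

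*Proof.* Let $s(v)$ be the size of the subtree of $v$. Joining each non-leaf vertex to a child of largest size partitions $T$ into *heavy paths*. A root path meets at most $1+\lg n$ of them, each in a prefix.

Consider a heavy path $v_1,\dots,v_\ell$, listed downwards, and set $s(v_{\ell+1})=0$. Define $0=t_0<\dots<t_\ell=1$ by
$$t_j-t_{j-1}=\frac{s(v_j)-s(v_{j+1})}{2s(v_1)}+\frac1{2\ell},$$
and place $v_j$ at the point $t_{j-1}$. For every half-open dyadic subinterval of $[0,1)$ of length $2^{-i}$, where $0\le i\le\lceil\lg2\ell\rceil$, form a *block* from the vertices placed in it. Remove the root of $T$ from all blocks, add the block $\{*\}$, and let
$$\Sigma_T=\sum_B\mathbf 1_B\mathbf 1_B^\top,$$
where the sum is over all blocks, with multiplicity.

A vertex belongs to at most $\lg\ell+3$ blocks, which bounds the diagonal. A block at scale $i$ has at most $2\ell2^{-i}+1$ elements. So every row sum is at most $4\ell+\lg\ell+3\le7D$, which bounds the norm.

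Next consider a prefix $v_1,\dots,v_j$, and let $i=\lceil-\lg(t_j-t_{j-1})\rceil\le\lceil\lg2\ell\rceil$. The interval $(t_{j-1},t_j]$ contains a multiple $\theta$ of $2^{-i}$, and the prefix consists of the vertices placed in $[0,\theta)$. By the binary expansion of $\theta$, the prefix (without the root) is a disjoint union of at most
$$\max\{i,1\}\le2+\lg\frac{s(v_1)}{s(v_j)-s(v_{j+1})}$$
blocks. The denominator is at least 1. If a root path leaves this heavy path at $v_j$, the denominator is also at least the size of the subtree that it enters. The logarithms therefore telescope along a root path, for a total of at most $2(1+\lg n)+\lg n$ blocks.

Apply this to the path from the root to the parent of $u$, and include $\{*\}$. Then $\pi_u$ is a sum of at most $b$ distinct terms $\mathbf 1_B$. By Cauchy–Schwarz, $\langle c,\pi_u\rangle^2\le b\,c^\top\Sigma_Tc$ for all $c$.

Finally, a heavy path has fewer than $8\ell$ dyadic intervals. To sample, draw one Gaussian for each and accumulate them from the longest intervals to the shortest. ∎

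A *random shortest path tree* is drawn as follows. Choose a root $w$ uniformly, and choose uniformly between $G$ and its reverse. In the chosen graph, every $t\ne w$ reachable from $w$ independently picks a parent $z\in P_w(t)$ with probability $\sigma_{wz}/\sigma_{wt}$. These probabilities telescope along a path. Hence the tree path to each reachable vertex is a uniform shortest path, as in [22].

**Theorem 3.5.** Let $T_1,\dots,T_r$ be independent random shortest path trees, with $r=\lceil64D\ln((n+1)/\beta)\rceil$, and let
$$\Sigma=4b\Big(I+\frac1r\sum_{i=1}^r\Sigma_{T_i}\Big).$$
Then $\Sigma\succeq I$, and its diagonal entries are at most
$$\Gamma^2:=12(\lg n+1)(\lg D+4).$$
With probability at least $1-\beta$, it is admissible. The trees and a sample of $N(0,\Sigma)$ can be generated in $\mathcal O(nm+n^2\log(n/\beta))$ time.

*Proof.* The first two claims are immediate. Let $\Sigma_w^+$ and $\Sigma_w^-$ be the expectations of $\Sigma_T$ given the root $w$, in $G$ and in its reverse. For $u\ne w$, the corresponding expectations of $\pi_u$ are $a_{wu}$ and $a_{uw}$. Jensen's inequality and Lemma 3.4 give
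$$a_{wu}a_{wu}^\top\preceq b\,\Sigma_w^+,\qquad a_{uw}a_{uw}^\top\preceq b\,\Sigma_w^-.$$
The right-hand sides do not depend on $u$. Summing over $w$ and writing $\bar\Sigma=\mathbb E\Sigma_T$, we obtain
$$M_uM_u^\top\preceq2nb\,\bar\Sigma\quad\text{for every }u.\tag{1}$$

The matrices $(I+\bar\Sigma)^{-1/2}(I+\Sigma_{T_i})(I+\bar\Sigma)^{-1/2}$ have mean $I$ and norm at most $8D$. By Theorem 2.3(a), $\Sigma\succeq2b(I+\bar\Sigma)$ with probability at least $1-\beta$. In that case (1) gives admissibility.

The $2n$ runs of Dijkstra's algorithm take $\mathcal O(nm+n^2\log n)$ time and also determine $D$. With alias tables [30] for the choices of parents, each tree and its Gaussian vector take a further $\mathcal O(n)$ time. ∎

## 4 Private approximation to the percolation centrality

The exact vector $\Phi(x)$ can be computed in $\mathcal O(nm+n^2\log n)$ time by Brandes' accumulation [7] with weights on the pairs. Indeed, $F_v=\sum_{u\ne v}\eta_u(v)$, where
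$$\eta_u(v)=\sum_{z:\,v\in P_u(z)}\frac{\sigma_{uv}}{\sigma_{uz}}\big(R(x_u-x_z)+\eta_u(z)\big).$$

### 4.1 Algorithm description and analysis for $\delta>0$

Algorithm 1 adds Gaussian noise with the covariance of Theorem 3.5. In version (a) the noise is conditioned to be bounded, which replaces a factor $\sqrt{\log n}$ by $\sqrt{\log(D/\delta)}$. Bounded noise has been used to avoid union bounds in other settings [10, 14].

> **Algorithm 1.**
> 1. Draw $\Sigma$ as in Theorem 3.5, with failure probability $\delta/2$.
> 2. Set $\tau=3\sqrt{\ln(4/\delta)}/\epsilon$.
> 3. Set $\Lambda=1+\tau\Gamma\sqrt{2\ln(4D/\delta)}$ in version (a), and $\Lambda=\infty$ in version (b).
> 4. Draw $Y$ from $N(0,\tau^2\Sigma)$ conditioned on $\|Y\|_\infty\le\Lambda$.
> 5. Return $\mathrm{Ratio}(\Phi(x)+Y)$.

**Theorem 4.1.** For $\delta>0$ there are $(\epsilon,\delta)$-private algorithms with the following guarantees, for all graphs and all states.

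(a) The time is polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$, and the error is always
$$\mathcal O\Big(\sqrt{\log n\,\log D\,\log(D/\delta)\log(1/\delta)}\,\big/\,(\epsilon\kappa)\Big).$$

(b) The time is $\mathcal O(nm+n^2\log(n/\delta))$, and with probability at least $1-\beta$ the error is
$$\mathcal O\Big(\sqrt{\log n\,\log D\,\log(n/\beta)\log(1/\delta)}\,\big/\,(\epsilon\kappa)\Big).$$

*Proof.* The error bounds follow from Lemma 3.1. In (b) we also use a union bound over the coordinates of $Y$, each of variance at most $\tau^2\Gamma^2$.

The matrix $\Sigma$ does not depend on $x$. So it suffices to show that $\Phi(x)+Y$ is $(\epsilon,\delta/2)$-private for a fixed admissible $\Sigma$. Let $\gamma$ be the measure $N(0,\tau^2\Sigma)$, and let $K=\{y:\|y\|_\infty\le\Lambda\}$. By Anderson's inequality [1], no translate of a symmetric convex set has larger centered Gaussian measure than the set itself. Hence
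$$\mathbb Ee^{\langle c,Y\rangle}=e^{\tau^2c^\top\Sigma c/2}\,\frac{\gamma(K-\tau^2\Sigma c)}{\gamma(K)}\le e^{\tau^2c^\top\Sigma c/2}.\tag{2}$$

Let $x'$ be a neighbor of $x$, and let $\Delta=\Phi(x)-\Phi(x')$. On input $x'$, the vector $\Phi(x)+Y$ is produced by the noise $Y+\Delta$. If $Y+\Delta\in K$, the logarithm of the ratio of the two densities is
$$\frac{\Delta^\top\Sigma^{-1}Y}{\tau^2}+\frac{\Delta^\top\Sigma^{-1}\Delta}{2\tau^2}.$$
By Lemma 3.3, the second term is at most $\epsilon/2$. By (2), the first exceeds $\epsilon/2$ with probability at most $e^{-\epsilon^2\tau^2/8}\le\delta/4$.

In version (a) we must also bound the probability of $Y+\Delta\notin K$. The density of $Y_v$ is even, and it is log-concave because it is a marginal of a log-concave density [21]. It is therefore nonincreasing on $[0,\Lambda]$. Since $|\Delta_v|\le1$, inequality (2) gives
$$\Pr[|Y_v+\Delta_v|>\Lambda]\le|\Delta_v|\Pr[Y_v>\Lambda-1]\le|\Delta_v|\,\frac{\delta}{4D}.$$
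As $\|\Delta\|_1\le D$, these probabilities add up to at most $\delta/4$. Thus the density ratio is at most $e^\epsilon$ outside an event of probability $\delta/2$, which proves privacy.

The time in (b) follows from Theorem 3.5. In (a), we implement line 4 by Theorem 2.5 with $\lambda=\epsilon$. The Lipschitz constant is polynomial because $\Sigma\succeq I$. The result is $(3\epsilon,3\delta)$-private, and we rescale the parameters. ∎

The same covariance protects an entire epidemic. Consider a history $x(1),\dots,x(N)$, fixed in advance. Put $x(0)=0$, and assume that $\sum_t|x_u(t)-x_u(t-1)|\le\nu$ for every $u$, where $\nu\ge1$. For example, $\nu=2$ allows one infection and one recovery. Two such histories are neighbors if they differ at one vertex, at any number of times.

**Corollary 4.2.** For $\delta>0$, all centralities can be published at each time so that the whole sequence is $(\epsilon,\delta)$-private. With probability at least $1-\beta$, the error at every time $t$ is
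$$\mathcal O\Big(\nu\log(2N)\sqrt{\log n\,\log D\,\log(nN/\beta)\log(1/\delta)}\,\big/\,\big(\epsilon\,\kappa(x(t))\big)\Big).$$

*Proof.* We may assume that $N$ is a power of two. Let $h=\lg N+1$, and let $J=\sum_I\mathbf 1_I\mathbf 1_I^\top$ over the dyadic intervals of times. The diagonal entries of $J$ equal $h$. A suffix $S$ of the times is a disjoint union of at most $h$ dyadic intervals, so $\|J^{-1/2}\mathbf 1_S\|\le\sqrt h$.

Changing the history of $u$ changes the matrix with columns $\Phi(x(t))$ by $\frac1nM_uC$. Each of the $2n$ rows of $C$ has total variation at most $4\nu$. It is therefore a combination of suffix indicators whose coefficients have absolute sum at most $4\nu$. For admissible $\Sigma$, the Frobenius norm satisfies
$$\big\|\Sigma^{-1/2}\tfrac1nM_uCJ^{-1/2}\big\|_F\le\tfrac1n\sqrt n\cdot\sqrt{2n}\cdot4\nu\sqrt h\le6\nu\sqrt h.$$
The proof of Theorem 4.1(b) now applies to noise of covariance $36\nu^2h\tau^2\,\Sigma\otimes J$, which can be drawn in advance. Each entry has standard deviation at most $6\nu h\tau\Gamma$. ∎

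### 4.2 Algorithm description and analysis for $\delta=0$

We first round the states to $\bar x=\lfloor nx\rfloor/n$. This changes each $R(x_u-x_w)$ by at most $1/n$, so $\|\Phi(x)-\Phi(\bar x)\|_\infty\le1$. For $j=1,\dots,n$, let $y^j$ be the indicator vector of $\{u:x_u\ge j/n\}$. Then
$$R(\bar x_u-\bar x_w)=\frac1n\sum_{j=1}^ny^j_u(1-y^j_w).$$

We relax each matrix $y^j(y^j)^\top$ to a member of the compact convex set
$$\mathcal Q=\{Q\in\mathbb R^{V\times V}\text{ symmetric}:\ Q\succeq qq^\top,\text{ where }q=\operatorname{diag}(Q)\}.$$
The constraint forces $q\in[0,1]^V$. Given $\Sigma$ and $\tau>0$, put $\hat a_{uw}=\Sigma^{-1/2}a_{uw}/(\tau n)$. For $\mathbf Q=(Q^1,\dots,Q^n)\in\mathcal Q^n$, define
$$f(\mathbf Q)=\frac1n\sum_j\sum_{u,w}(q^j_u-Q^j_{uw})\,\hat a_{uw},\qquad d_x(\mathbf Q)=\frac1n\sum_j\|q^j-y^j\|_1.$$
Both are affine in $\mathbf Q$, the second because $y^j$ is binary. The point $\mathbf Q_x=(y^j(y^j)^\top)_j$ satisfies $d_x(\mathbf Q_x)=0$ and $f(\mathbf Q_x)=\Sigma^{-1/2}\Phi(\bar x)/\tau$. With $\lambda=\epsilon/4$, define the convex function
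$$\phi_x(z)=\min_{\mathbf Q\in\mathcal Q^n}\Big\{\tfrac12\|z-f(\mathbf Q)\|^2+\lambda\,d_x(\mathbf Q)\Big\}.\tag{3}$$

> **Algorithm 2.**
> 1. Draw $\Sigma$ as in Theorem 3.5, with failure probability $\beta/3$.
> 2. Set $\tau=2C_1\sqrt{\ln(n/\beta)}/\lambda$, where $C_1$ is the constant of Lemma 4.6.
> 3. Set $\xi=1+\tau\Gamma\sqrt{2\ln(12(n+1)/\beta)}$ and $\Lambda=\sqrt{n+1}\,(n+\xi)/\tau$.
> 4. Draw $z\in[-\Lambda,\Lambda]^{n+1}$ by Theorem 2.5, applied to $\phi_x$ and $\lambda$.
> 5. Return $\mathrm{Ratio}(\tau\Sigma^{1/2}z)$.

**Theorem 4.3.** Algorithm 2 is $(\epsilon,0)$-private and runs in time polynomial in $n$, $1/\epsilon$ and $\log(1/\beta)$. For all graphs and all states, with probability at least $1-\beta$ its error is
$$\mathcal O\Big(\sqrt{\log n\,\log D}\,\log(n/\beta)\,\big/\,(\epsilon\kappa)\Big).$$

We will show that, with high probability, the minimum in (3) is attained at the true point $\mathbf Q_x$. Let $\rho(z)=z-f(\mathbf Q^*)$ for a minimizer $\mathbf Q^*$. By strict convexity of the squared norm, $\rho(z)$ does not depend on the choice of minimizer. By compactness of $\mathcal Q^n$, it is continuous in $z$.

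**Lemma 4.4.** If $z$ has density proportional to $e^{-\phi_x}$ on $\mathbb R^{n+1}$, then $\rho(z)$ is subgaussian.

*Proof.* Using the minimizer for $z$ as a candidate for $z-c$ gives $\phi_x(z-c)\le\phi_x(z)-\langle c,\rho(z)\rangle+\|c\|^2/2$. Thus
$$e^{\langle c,\rho(z)\rangle}e^{-\phi_x(z)}\le e^{\|c\|^2/2}e^{-\phi_x(z-c)}.$$
Integrating over $z$ proves the claim. ∎

For a vector $\rho$, let $A(\rho)$ be the $n\times n$ matrix with entries $\langle\rho,\hat a_{uw}\rangle$, and put
$$L_x(\rho)=\max_j\|A(\rho)(\mathbf 1-y^j)\|_\infty+\max_j\|A(\rho)^\top y^j\|_\infty+\|A(\rho)\|.$$

**Lemma 4.5.** If $L_x(\rho(z))<\lambda$, then $z=f(\mathbf Q_x)+\rho(z)$.

*Proof.* Fix $Q\in\mathcal Q$ and a binary vector $y$. Let $e=q-y$ and $P=(Q-qq^\top)+ee^\top$. Then $P\succeq0$ and
$$\operatorname{tr}P=\sum_u(q_u-2q_uy_u+y_u)=\|e\|_1.$$
Expanding $P$ gives the identity
$$(q\mathbf 1^\top-Q)-(y\mathbf 1^\top-yy^\top)=e(\mathbf 1-y)^\top-ye^\top-P.$$
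The entrywise inner product of the right-hand side with a matrix $A$ is at most
$$\|e\|_1\big(\|A(\mathbf 1-y)\|_\infty+\|A^\top y\|_\infty+\|A\|\big).$$
Averaging over $j$, we get, for all $\rho$ and $\mathbf Q$,
$$\langle\rho,f(\mathbf Q)-f(\mathbf Q_x)\rangle\le L_x(\rho)\,d_x(\mathbf Q).\tag{4}$$

On the other hand, the objective in (3) cannot decrease as we move from $\mathbf Q^*$ towards $\mathbf Q_x$. Differentiating along this segment gives
$$\langle\rho(z),f(\mathbf Q^*)-f(\mathbf Q_x)\rangle\ge\lambda\,d_x(\mathbf Q^*).$$
With (4) and the hypothesis, this forces $d_x(\mathbf Q^*)=0$. Then $e=0$ and $P=0$ for every $j$, so $\mathbf Q^*=\mathbf Q_x$. ∎

**Lemma 4.6.** There is a constant $C_1$ such that, if $\Sigma$ is admissible and $\rho$ is subgaussian, then $L_x(\rho)\le C_1\sqrt{\ln(n/\beta)}/\tau$ with probability at least $1-\beta/6$.

*Proof.* By admissibility, for every $u\in V$ and $c\in\mathbb R^V$,
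$$\Big\|\sum_wc_w\hat a_{uw}\Big\|\le\frac{\|c\|}{\tau\sqrt n},\qquad\Big\|\sum_wc_w\hat a_{wu}\Big\|\le\frac{\|c\|}{\tau\sqrt n}.\tag{5}$$
The first two terms of $L_x(\rho)$ involve $2n^2$ inner products of $\rho$ with fixed vectors. By (5), these vectors have norm at most $1/\tau$, so a union bound handles both terms.

For the third term, $\|A(\rho)\|=\sup_{t\in\mathcal T}\langle t,\rho\rangle$, where
$$\mathcal T=\Big\{\sum_{u,w}c'_uc_w\hat a_{uw}:\ \|c\|,\|c'\|\le1\Big\}.$$
Since $\|c'\|_1\le\sqrt n$, (5) shows that each point of $\mathcal T$ has norm at most $1/\tau$. For a standard Gaussian $g$, it also gives
$$\mathbb E\|A(g)c\|^2=\sum_u\Big\|\sum_wc_w\hat a_{uw}\Big\|^2\le\frac{\|c\|^2}{\tau^2},$$
and the same holds for $A(g)^\top$. By Theorem 2.3(b), $\mathbb E\|A(g)\|\le\sqrt{2\ln(2n)}/\tau$. Theorem 2.4 now bounds $\|A(\rho)\|$ as required. ∎

*Proof of Theorem 4.3.* For neighbors $x,x'$ we have $|d_x-d_{x'}|\le1$, and hence $|\phi_x-\phi_{x'}|\le\lambda$. The two normalized densities on the cube differ by a factor of at most $e^{2\lambda}$. The sampler contributes another $e^{2\lambda}$. This proves privacy for every $\Sigma$.

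For accuracy, suppose that $\Sigma$ is admissible, and first let $z$ be distributed as in Lemma 4.4. By Lemmas 4.5 and 4.6, with probability at least $1-\beta/6$,
$$\tau\Sigma^{1/2}z=\Phi(\bar x)+\tau\Sigma^{1/2}\rho(z).$$
The rows of $\Sigma^{1/2}$ have norm at most $\Gamma$. By Lemma 4.4 and a union bound, $\|\tau\Sigma^{1/2}\rho(z)\|_\infty\le\xi-1$ with probability at least $1-\beta/6$. So the event
$$\|\tau\Sigma^{1/2}z-\Phi(x)\|_\infty\le\xi$$
fails with probability at most $\beta/3$.

Since $\Sigma\succeq I$ and $\|\Phi(x)\|_\infty\le n$, this event is contained in the cube. Conditioning on the cube can only increase its probability, and the sampler at most doubles the probability of failure. Adding $\beta/3$ for an inadmissible $\Sigma$ and applying Lemma 3.1 gives the error bound.

Finally, $\Lambda$ and the Lipschitz constant of $\phi_x$ on the cube are polynomially bounded. The set $\mathcal Q$ has a polynomial time separation oracle and contains a ball of inverse polynomial radius around $\frac14(I+\mathbf 1\mathbf 1^\top)$. So the ellipsoid method evaluates (3) to the required accuracy in polynomial time. ∎

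## 5 Lower bound

The proof below follows the strategy of [3, 16], which combines a telescoping potential on nested intervals with a test for one changed position. We apply it to a tree made of paths, which separates the roles of $n$ and $D$. Write $\mu=\min\{\ln n,\ln(1/\delta)\}$, with $\mu=\ln n$ when $\delta=0$.

**Theorem 5.1.** There are constants $c_0,\delta_0>0$ such that the following holds for all sufficiently large $n$. Let $D$ and $k$ be integers, and suppose that
$$\lg^2n\le D\le n,\quad\sqrt n\le k\le n/4,\quad n^{-1/6}\le\epsilon\le1,\quad0\le\delta\le\min\{\delta_0,\epsilon^2\}.$$
There is an unweighted undirected tree with $n$ vertices and vertex-diameter at most $D$ with the following property. For every $(\epsilon,\delta)$-private algorithm, there is a binary state vector with $k$ ones on which, with probability greater than $1/3$, the error exceeds
$$c_0\,\frac{\log D\,\sqrt{\mu\log n}}{\epsilon k}.$$

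*Proof.* **The tree.** Set
$$h=\Big\lfloor\frac{\log_6D}4\Big\rfloor,\qquad H=\Big\lfloor\frac{\log_6n}{4h}\Big\rfloor,\qquad L=Hh,\qquad s=\Big\lceil\frac{10^{-5}\mu+3}{\epsilon}\Big\rceil.$$
Then $\frac18\log_6n\le L\le\frac14\log_6n$. For large $n$, we also have $3\le s\epsilon\le L/3456$.

A *spine* is a path of $6^h$ vertices, attached to the rest of the tree by its first vertex. Attach a spine of level 1 to a root. For each $t<H$, attach a spine of level $t+1$ to every vertex of level $t$. Call the $6^L$ vertices of level $H$ *sites*, and give each site $s$ leaves.

So far there are $n_1\le(s+2)6^L\le\sqrt n/2$ vertices other than the root. All remaining vertices become leaves of the root. Since $H\le\sqrt D$ and $6^h\le D^{1/4}$, the vertex-diameter is at most $2D^{3/4}+3\le D$.

Given a bit $\omega_i$ for each site $i$, give the leaves of $i$ the state $\omega_i$. Give $s$ leaves of the root, reserved for $i$, the state $1-\omega_i$. Another $k-s6^L$ fixed leaves of the root have state 1, and all other vertices have state 0. There are always exactly $k$ ones.

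Flipping a bit changes $2s$ states. So the output, as a function of $\omega$, is $(2s\epsilon,\delta')$-private, where
$$\delta'\le\delta e^{2s\epsilon}/\epsilon\le e^8\delta^{1/4}\le1/10$$
if $\delta_0$ is small enough.

**From centralities to counts.** Let $v$ be a spine vertex with $n_v$ proper descendants, $c_v$ of them infected. Then $c(\omega)=s\sum_i\omega_i\chi_i$, where $\chi_i$ is the indicator of $i$ and its ancestors among the spine vertices.

The number $F_v$ counts the infected–healthy pairs separated by $v$. The number of such pairs with exactly one endpoint below $v$ is
$$c_v(n-1-k-n_v+c_v)+(n_v-c_v)(k-c_v)=(n-1-2k)c_v+kn_v-2c_v(n_v-c_v).$$
At most $c_v(n_v-c_v)$ have both endpoints below $v$. Therefore
$$|F_v-kn_v-(n-1-2k)c_v|\le n_1^2/2\le n/8.$$
Moreover, $W_v=k(n-1-k)$ does not depend on $\omega$, and $n-1-2k\ge n/3$. Hence an output $\tilde p$ with error $\eta$ gives estimates
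$$\tilde c_v=\frac{W_v\,\tilde p(v)-kn_v}{n-1-2k}$$
with error at most $\xi:=3k\eta+3/8$. In particular, the exact centralities reveal every count, and so every bit $\omega_i$.

Suppose that the algorithm has error at most $\eta$ with probability at least $2/3$ for every $\omega$. Choose $\omega$ uniformly and let $Z=\tilde c-c(\omega)$. Then $\Pr[\|Z\|_\infty\le\xi]\ge2/3$.

**A test for a site.** Encode a site $i$ by digits $i_1,\dots,i_L\in\{1,\dots,6\}$. Each group of $h$ digits selects a vertex on one spine by repeatedly dividing a segment into six equal parts, numbered away from the root. The next group starts on the spine attached to that vertex.

For a vector $z$ on the spine vertices, let $m_1,\dots,m_6$ be its maxima on the six parts considered at step $j$. Put
$$X_j(z)=m_1-m_3-m_4+m_6.$$
This depends on $i$ only through $i_1,\dots,i_{j-1}$. Let $\psi(2)=1$ and $\psi(5)=-1$, and let $\psi$ vanish on the other digits. With $\Lambda=s+1440\xi/h$, define
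$$S_i(z)=\sum_{j=1}^L\psi(i_j)\,\mathrm{clip}(X_j(z)),$$
where clip is the projection onto $[-\Lambda,\Lambda]$.

From now on, $i$ is uniform and independent of $(\omega,Z)$. For fixed $z$, the terms of $S_i(z)$ are martingale differences bounded by $\Lambda$. By Azuma's inequality,
$$\Pr\big[|S_i(Z)|\ge sL/12\big]\le\gamma:=2\exp\Big(-\frac{s^2L}{288\Lambda^2}\Big).\tag{6}$$

Let $\omega'$ be $\omega$ with bit $i$ flipped. Then $Z':=\tilde c-c(\omega')$ equals $Z+\theta\chi_i$, with $\theta=\pm s$. If the algorithm were run on $\omega'$ instead, the pair $(i,Z')$ would have the distribution of $(i,Z)$. Applying privacy for each fixed $(\omega,i)$ and averaging gives
$$\Pr\big[|S_i(Z')|\ge sL/12\big]\le e^{2s\epsilon}\gamma+1/10.\tag{7}$$

**The test detects the change.** If $i_j=2$, adding $\theta\chi_i$ raises $m_1$ by $\theta$ and leaves $m_3,m_4,m_6$ unchanged. If $i_j=5$, it raises $m_1,m_3,m_4$ by $\theta$ and leaves $m_6$ unchanged. In both cases $X_j$ changes by $\psi(i_j)\theta$. So each term of $S_i$ moves weakly in the direction of $\theta$. It moves by exactly $\theta$ if $i_j\in\{2,5\}$ and $|X_j(Z)|\le\Lambda-s$.

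Fix $Z$ with $\|Z\|_\infty\le\xi$. At each step,
$$|X_j(Z)|\le\sum_{a=1}^6\Big(\max_{a'}m_{a'}-m_a\Big).$$
The right-hand side is six times the expected decrease of the maximum of $Z$ when the next digit is revealed. Along one spine, these decreases add up to at most $2\xi$. Hence $\mathbb E_i\sum_j|X_j(Z)|\le12H\xi$.

It follows that the expected number of steps with $|X_j(Z)|>\Lambda-s$ is at most $L/120$. By Markov's inequality, there are fewer than $L/12$ such steps with probability at least $9/10$. For large $n$, at least $L/4$ digits lie in $\{2,5\}$ with probability at least $9/10$. Consequently,
$$\Pr\big[|S_i(Z')-S_i(Z)|\ge sL/6\big]\ge\tfrac23\cdot\tfrac45>\tfrac12.$$

With (6) and (7), this gives $2e^{2s\epsilon}\gamma\ge2/5$, and so
$$\frac{s^2L}{288\Lambda^2}\le2s\epsilon+\ln10\le3s\epsilon.$$
Thus $\Lambda^2\ge sL/(864\epsilon)\ge4s^2$. Therefore $1440\xi/h=\Lambda-s\ge\Lambda/2$, and
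$$\xi=\Omega\big(h\sqrt{sL/\epsilon}\big)=\Omega\big(\log D\,\sqrt{\mu\log n}/\epsilon\big).$$
Since $\xi=3k\eta+3/8$, the theorem follows. ∎

**Corollary 5.2.** Under the assumptions of Theorem 5.1, consider the least error that an $(\epsilon,\delta)$-private algorithm can guarantee with probability $2/3$ on all binary states with $k$ ones.

(a) Over all graphs with $n$ vertices, it is $\Theta(\log^{3/2}n\,\sqrt\mu/(\epsilon k))$.

(b) Over those with vertex-diameter at most $D$, it is $\Theta(\log D\sqrt{\log n\log(1/\delta)}/(\epsilon k))$, provided that $\delta\ge D^{-\mathcal O(1)}$.

*Proof.* For these states, $3k/4\le\kappa\le k$. The lower bounds are given by Theorem 5.1, with $D=n$ in (a). The upper bounds follow from Theorem 4.1(a), except that Theorem 4.3 is used in (a) when $\delta<1/n$. ∎

## 6 Conclusion

On every graph, all percolation centralities can be published privately with error only a polylogarithmic factor above $1/(\epsilon\kappa)$. For the outbreak sizes and privacy parameters of Theorem 5.1, the worst-case error is determined up to a constant factor and is already attained on trees. The polynomial discrepancy of shortest paths does not appear, because the paths influenced by one person lie in trees with different roots.

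Two questions remain. When $D=n^{o(1)}$ and $\delta$ is smaller than every inverse power of $D$, our bounds leave a gap of up to $\sqrt{\log n/\log D}$. Also, the algorithms of Theorems 4.1(a) and 4.3 rely on general log-concave sampling, and we do not know whether their guarantees can be reached in the time of Brandes' algorithm.
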